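# Distributionally Robust Reinforcement Learning with Interactive Data Collection: Minimax Regret for Every Radius and Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in tabular robust Markov decision processes with a total-variation robust set of radius $\rho$, under the vanishing minimal value assumption. Let $L=\min\{H,\rho^{-1}\}$ and $\gamma=1-\rho$. Lu, Zhong, Zhang and Blanchet proved a regret bound of $\widetilde O(\sqrt{LH^2SAK}+H^3S^2A)$. We show that, for every $\rho\in[0,1)$ and every number of episodes $K$, the minimax regret is

$$\min\{\gamma K,\sqrt{\gamma AK}\}+\min\{\gamma^2LK,\ \gamma\sqrt{L^3SAK}\}$$

up to logarithmic factors. The algorithm attaining this rate also has expected regret

$$O\Big(\sqrt{\gamma AK}+\gamma\sqrt{L^3SAK\log(e/\gamma)}\Big)+\widetilde O(L^2SA).$$

The leading terms contain no logarithm of $S$, $A$, $H$ or $K$. Consequently, for $\rho$ bounded away from one, the minimax regret is $\Theta(\sqrt{L^3SAK})$ up to a constant factor once $K$ exceeds $LSA$ by a polylogarithmic factor.

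## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. Robust reinforcement learning (RL) accounts for this by evaluating a policy under the worst transition kernel in a ball around the training kernel. The resulting model is the robust Markov decision process (RMDP; Iyengar, 2005). A learner that can only interact with the training environment must explore under one kernel while being evaluated under another.

Lu et al. (2024) showed that this task is intractable in general for total-variation (TV) balls. They also showed that it becomes tractable when some state has optimal robust value zero. Under that assumption, their main theorem bounds the regret of the algorithm OPROVI-TV, with probability $1-\delta$, by

$$O\Big(\sqrt{LH^2SAK}\,\log(SAHK/\delta)\Big)+\widetilde O(H^3S^2A).\tag{1}$$

The second term is made explicit in their proof. At $\rho=0$, the bound is optimal up to logarithms for large $K$. For $\rho>0$ it comes with no matching lower bound, and it does not vanish as $\rho\to1$, although no data are needed at $\rho=1$. This leads to the question:

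> *What is the minimax regret of TV-robust RL with interactive data collection, as a function of the radius and the number of episodes?*

We answer it up to logarithmic factors for all radii and sample sizes. For radii bounded away from one, we answer it up to a constant factor after a nearly minimal number of episodes.

### 1.1 Contributions

Define

$$\mathfrak R(K):=\min\{\gamma K,\sqrt{\gamma AK}\}+\min\{\gamma^2LK,\ \gamma\sqrt{L^3SAK}\}.\tag{2}$$

**Fundamental hardness.** Every algorithm has expected regret $\Omega(\mathfrak R(K))$ on some RMDP with a fail state (Theorem 3.2).

**Optimality for every radius and sample size.** Our algorithm TRIM-TV has regret $\widetilde O(\mathfrak R(K))$ for all $K$ and $\rho$ (Theorem 4.1(b)). The sample complexity improves from $\widetilde O(LH^2SA/\varepsilon^2)$ to

$$\widetilde O\big((\gamma A+\gamma^2L^3SA)/\varepsilon^2\big),$$

with no restriction on $\varepsilon$. As $\rho\to1$, the part that depends on $S$ shrinks quadratically in $1-\rho$. When $\gamma^2K\le LSA$, the rate (2) does not depend on $S$ at all.

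**Leading terms without logarithms.** Theorem 4.1(a) removes the logarithms of $S,A,H,K$ from the leading terms and reduces the dependence on $\delta$ to $\sqrt{\log(1/\delta)}$.

Replacing $H$ by $L$ in (1), up to logarithms, is easy: one truncates the horizon at about $L\log K$. The substance of our results lies in the dependence on $1-\rho$, the full range of $K$, and the removal of logarithms.

### 1.2 Related Works

**Robust RL in RMDPs.** Shi et al. (2023) determined the sample complexity of discounted TV-robust RL with a generative model, and identified the $1/\rho$ bound on the range of robust values. Our closest predecessor is Lu et al. (2024), whose model and assumption we adopt unchanged.

Later online results concern linear models (Liu et al., 2024), bounded visitation ratios (He et al., 2025), and general function classes (Ghosh et al., 2025). He et al. observe that worst-case transitions are dominated by nominal ones away from fail states, a fact we use throughout. The robust backup is a rescaled conditional value at risk, which connects the problem to Du et al. (2023).

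**Online non-robust RL.** Azar et al. (2017) obtained the optimal leading term up to logarithms using the law of total variance. Zhang et al. (2021) introduced monotone optimistic backups. Zhang et al. (2024) removed the burn-in cost by a union bound over "profiles" of visit counts. We borrow all three ideas.

The MOSS algorithm of Audibert and Bubeck (2009) removes the logarithm in bandits by allowing optimism to fail. Lee and Oh (2025) use a related quasi-optimism in MDPs. Zamir et al. (2026) obtained expected regret $O(\sqrt{H^3SAK})$ in standard MDPs for sufficiently large $K$, using MOSS-style bonuses and occupancy-weighted control of under-optimism. At $\rho=0$, our logarithm-free leading term is therefore their result.

For $\rho>0$ there are three further difficulties:

- The adversary can concentrate on the states where optimism fails.
- The backup contains a supremum over a dual variable.
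- States that the adversary discards still contribute variance.

| Setting | Source | Regret |
|---|---|---|
| $\rho=0$, all $K$ | Zhang et al. (2024) | $\widetilde O(\min\{HK,\sqrt{H^3SAK}\})$ |
| $\rho=0$, large $K$ | Zamir et al. (2026) | $O(\sqrt{H^3SAK})$ |
| visitation ratio $C_{vr}$ | He et al. (2025) | $\widetilde O(\sqrt{C_{vr}H^4S^3AK}+C_{vr}H^2S^2A)$ |
| Assumption 2.1 | Lu et al. (2024) | $\widetilde O(\sqrt{LH^2SAK}+H^3S^2A)$ |
| Assumption 2.1, all $\rho,K$ | this work | $\widetilde\Theta(\mathfrak R(K))$ |
| Assumption 2.1, $\rho\le\frac12$, $K\ge LSA\cdot\mathrm{polylog}$ | this work | $\Theta(\sqrt{L^3SAK})$ |

### 1.3 Notations

For a measure $q$ on the state space, write $qf=\sum_sq(s)f(s)$ and $|q|=\sum_sq(s)$. We use $a\wedge b=\min\{a,b\}$, $(a)_+=\max\{a,0\}$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $1/0=\infty$. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout,

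$$\gamma=1-\rho,\qquad L=\min\{H,\rho^{-1}\},\qquad \iota=\lceil\log_2(8LSAK)\rceil\ge3.$$

The notation $\widetilde O$ hides powers of $\iota$, $\log(e/\gamma)$ and $\log(e/\delta)$.

## 2 Preliminaries

### 2.1 Robust Markov Decision Processes

An RMDP has $S$ states, $A$ actions, horizon $H$, and a fixed initial state $s_1$. Each triple $x=(h,s,a)$ has a reward $R_x\in[0,1]$ and a nominal next-state law $P_x$. We write $\mathbb V_xf$ for the variance of $f$ under $P_x$.

The adversary may replace each $P_x$ separately by any law within TV distance $\rho\in[0,1)$. The robust value $V_h^\pi$ of a Markov policy is its worst-case expected reward from step $h$ onward, and $V_h^\star=\max_\pi V_h^\pi$.

**Assumption 2.1 (Vanishing minimal value; Lu et al., 2024).** $\min_sV_1^\star(s)=0$.

The assumption holds, for example, when there is an absorbing state with zero reward.

For $f:\mathcal S\to[0,L]$, define the *trimmed expectation*

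$$T_xf:=\min\{qf:\ 0\le q\le P_x,\ |q|=\gamma\}.$$

The following proposition restates the duality results of Lu et al. in the form we need.

**Proposition 2.2 (Trimmed Bellman equation).** For $f:\mathcal S\to[0,L]$,

$$T_xf=\max_{\eta\in[0,L]}\{P_x(f\wedge\eta)-\rho\eta\},\tag{3}$$

and some maximizer satisfies $P_x(f<\eta)\le\gamma$. Under Assumption 2.1, all robust values lie in $[0,L]$ and, with $x=(h,s,a)$,

$$V_h^\pi(s)=\sum_a\pi_h(a|s)\big(R_x+T_xV_{h+1}^\pi\big),\qquad V_h^\star(s)=\max_a\big(R_x+T_xV_{h+1}^\star\big).\tag{4}$$

*Proof.* See Appendix A. ∎

The operator $T_x$ is monotone. If $q$ attains the minimum for $f$, then

$$T_xf'-T_xf\le q(f'-f)\quad\text{for every }f'.\tag{5}$$

### 2.2 Robust RL with Interactive Data Collection

As in Lu et al., the learner knows the rewards, $\rho$ and $K$, but not the nominal kernel. In episode $k$ it chooses a Markov policy $\pi^k$ from past data and observes one nominal trajectory from $s_1$. Its regret is

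$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big).$$

## 3 A Hardness Result: Two Sources of Regret

The two terms of (2) come from the first decision and from the later decisions. The following example isolates each of them. Its waiting state is adapted from Domingues et al. (2021).

**Example 3.1 (Hard instances).** The states are $s_1$, $s_g$, $s_f$ and $1,\dots,S-3$. The reward is one at $s_g$ and zero elsewhere. Both $s_g$ and $s_f$ are absorbing.

A set $\mathcal C$ of step–state pairs serves as the set of *decision points*, and an instance is indexed by $z\in\mathcal A^{\mathcal C}$. At $c\in\mathcal C$, action $a$ leads to $s_f$ with probability $\gamma/2-\beta\mathbf 1\{a=z_c\}$, and to $s_g$ otherwise.

- *Family I.* Take $\mathcal C=\{(1,s_1)\}$ and put $\nu=1$.
- *Family II.* Take $r=\lceil L/3\rceil$ and $\mathcal C=\{2,\dots,r+1\}\times[S-3]$. Let $\kappa_h$ spread mass $1/(r-h+1)$ uniformly over $[S-3]$ and put the rest on $s_1$. Under every action, the next-state law from $s_1$ is $\rho\delta_{s_g}+\gamma\kappa_1$ at step 1, and $\kappa_h$ at steps $2\le h\le r$. Put $\nu=\gamma/(r(S-3))$.

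All unspecified transitions lead to $s_f$. In both families, every policy visits each decision point with probability $\nu$. We set

$$\beta=\tfrac18\min\big\{\gamma,\sqrt{\gamma A/(\nu K)}\big\}.$$

**Theorem 3.2 (Lower bound).** Let $H\ge3$, $S\ge4$, $A\ge2$, $K\ge1$ and $\rho\in[0,1)$. For every algorithm, some instance in Example 3.1 satisfies

$$\mathbb E[\mathrm{Regret}(K)]\ge2^{-11}\,\mathfrak R(K).$$

Likewise, any rule that outputs a policy after $K$ episodes has expected suboptimality at least $2^{-11}\mathfrak R(K)/K$ on some instance.

*Proof.* See Appendix B. ∎

In Family II, only a fraction $\gamma$ of the episodes reach a decision point. The other episodes go directly to $s_g$, and these are exactly the ones that the adversary discards at the first step.

## 4 An Efficient Algorithm and Sharp Analysis

### 4.1 Algorithm Design: TRIM-TV

The algorithm is called Truncated Robust Iteration with Multi-scale bonuses. It takes a parameter $p\ge1$, which is $1$ for expected regret and $\log(e/\delta)$ for confidence $1-\delta$. Define

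$$p_\gamma=p+\log\tfrac1\gamma,\qquad \sigma=\min\Big\{\frac{2\gamma}{1+\gamma},\,e^{-1/(2L)}\Big\},\qquad I=\lceil\log_2\iota\rceil,\qquad \theta=\frac1{80L\iota^2},$$

$$\lambda_1=\sqrt{\frac{pA}{\sigma LK}},\qquad \lambda_h=\sqrt{\frac{p_\gamma SA}{\sigma^hLK}}\quad(h\ge2),\qquad \ell_h=4p+4(h-1)\log\tfrac1\sigma.$$

The sequence $\lambda_h$ is increasing. Let $m$ be the largest $h\in[H-1]$ with $4^I\lambda_h\le\theta$, or $m=0$ if there is none. The algorithm learns only the first $m$ transitions. Let $\mathcal X$ be the set of triples $(h,s,a)$ with $h\le m$, where $s=s_1$ if $h=1$.

#### 4.1.1 Training Environment Transition Estimation

Let $\mathcal D=\{1,2,4,\dots\}\cap[K]$, so that $|\mathcal D|\le\iota$. For $n\in\mathcal D$, let $\widehat P_{x,n}$ be the empirical law of the first $n$ successors observed at $x$, and let $\widehat{\mathbb V}_{x,n}$ be the variance under this law.

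Let $N_x^k$ count the visits to $x$ before episode $k$. Let $n_x^k$ be the largest element of $\mathcal D\cup\{0\}$ not exceeding $N_x^k$.

#### 4.1.2 Nearly Optimistic Robust Planning

With $\mathcal N=\{0,L/K,2L/K,\dots,L\}$, define

$$b_{x,n}(f)=\min_{0\le i\le I}\Big\{4^i\lambda_h\widehat{\mathbb V}_{x,n}f+\frac{\ell_h}{2^i\lambda_hn}\Big\},\tag{6}$$

$$\overline T_{x,n}f=\frac LK+\max_{\eta\in\mathcal N}\Big\{\widehat P_{x,n}(f\wedge\eta)-\rho\eta+b_{x,n}(f\wedge\eta)\Big\},\qquad \overline T_{x,0}f=\infty.\tag{7}$$

The operator $\overline T_{x,n}$ is nonnegative, as $\eta=0$ shows. It is also monotone on $[0,L]^{\mathcal S}$. Indeed, the partial derivatives of $\widehat Pf+\alpha\widehat{\mathbb V}f$ are $\widehat P(s)\big(1+2\alpha(f(s)-\widehat Pf)\big)$, which are nonnegative for $\alpha\le1/(2L)$.

**Algorithm 1 (TRIM-TV).** For $k=1,\dots,K$:

1. For $h>m$, let $\pi_h^k$ maximize the immediate reward. Set $\overline V_{m+1}^k(s)=\max_aR_{(m+1,s,a)}$.
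2. For $h=m,\dots,1$ and $x=(h,s,a)\in\mathcal X$, set
$$\overline Q^k(x)=\min\big\{R_x+\overline T_{x,n_x^k}\overline V_{h+1}^k,\ R_x+\gamma L,\ L\big\}.$$
Let $\overline V_h^k(s)=\max_a\overline Q^k(h,s,a)$, and let $\pi_h^k(s)$ be a maximizer.
3. Execute $\pi^k$ and record the transitions.

The running time is polynomial in $S,A,H,K$.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Online regret of TRIM-TV).** Under Assumption 2.1, for all $\rho\in[0,1)$, $K\ge1$ and $p\ge1$, Algorithm 1 satisfies

$$\text{(a)}\quad\|\mathrm{Regret}(K)\|_p\le C\Big(\sqrt{p\gamma AK}+\gamma\sqrt{p_\gamma L^3SAK}+p_\gamma L^2SA\,\iota^8\Big),$$

$$\text{(b)}\quad\|\mathrm{Regret}(K)\|_p\le C\sqrt{p_\gamma}\,\iota^4\,\mathfrak R(K).$$

With $p=\log(e/\delta)$, both bounds hold for $\mathrm{Regret}(K)$ itself with probability at least $1-\delta$.

*Proof.* See Appendix C. ∎

**Corollary 4.2 (Minimax regret).** Let $H\ge3$, $S\ge4$ and $A\ge2$. The minimax expected regret under Assumption 2.1 is $\widetilde\Theta(\mathfrak R(K))$ for all $K$ and $\rho$.

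If $\gamma^2K\ge LSA\,\iota^{16}\log(e/\gamma)$, it lies between $2^{-11}\mathfrak R(K)$ and $C\sqrt{\log(e/\gamma)}\,\mathfrak R(K)$. For such $K$ and $\rho\le1/2$, it is $\Theta(\sqrt{L^3SAK})$ with absolute constants.

*Proof.* Combine Theorem 3.2 with Theorem 4.1 at $p=1$. Under the condition on $K$, both minima in (2) equal their second arguments, and the third term of (a) is at most the second. ∎

**Corollary 4.3 (Sample complexity).** For every $\varepsilon>0$, a uniformly chosen policy among $\pi^1,\dots,\pi^K$ has expected suboptimality at most $\varepsilon$ for some

$$K=\big\lceil\widetilde O\big((\gamma A+\gamma^2L^3SA)/\varepsilon^2\big)\big\rceil.$$

For $H\ge3$, $S\ge4$, $A\ge2$ and $\varepsilon<2^{-11}\gamma^2L$, this is optimal up to logarithmic factors.

*Proof.* The upper bound is Theorem 4.1(b) divided by $K$.

For the lower bound, Theorem 3.2 forces $\mathfrak R(K)/K\le2^{11}\varepsilon<\gamma^2L$. The second term of (2) then gives $K=\Omega(\gamma^2L^3SA/\varepsilon^2)$, which suffices when $\gamma\ge1/2$. When $\gamma<1/2$ we have $\gamma^2L\le\gamma$, so the first term also gives $K=\Omega(\gamma A/\varepsilon^2)$. ∎

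## 5 Conclusions and Discussions

We determined the minimax regret of TV-robust RL under the vanishing minimal value assumption, up to logarithms, for every radius and sample size. The dependence on $1-\rho$ in (2) is specific to the model with known rewards and a fixed initial state.

Two gaps remain. For large $K$, the bounds differ by at most $O(\sqrt{\log(e/\gamma)})$, which is constant unless $\rho\to1$. Below the threshold of Corollary 4.2, they match only up to polylogarithmic factors.

## References

- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
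- Du, Y., Wang, S. and Huang, L. (2023). Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. arXiv:2206.02678.
- Ghosh, D., Atia, G. K. and Wang, Y. (2025). Online robust reinforcement learning with general function approximation. arXiv:2512.18957.
- He, Y., Liu, Z., Wang, W. and Xu, P. (2025). Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. arXiv:2511.05396.
- Iyengar, G. N. (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. arXiv:2503.00810.
- Liu, Z., Wang, W. and Xu, P. (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
- Lu, M., Zhong, H., Zhang, T. and Blanchet, J. (2024). Distributionally robust reinforcement learning with interactive data collection: fundamental hardness and near-optimal algorithms. arXiv:2404.03578.
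- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Zamir, G., Boone, V., Zurek, M. and Chen, Y. (2026). Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Zhang, Z., Chen, Y., Lee, J. D. and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.
- Zhang, Z., Ji, X. and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. arXiv:2009.13503.

## Appendix A. Proofs for Properties of RMDPs with TV Robust Sets

*Proof of Proposition 2.2.* For every feasible $q$ and every $\eta\in[0,L]$,

$$qf\ge q(f\wedge\eta)\ge P_x(f\wedge\eta)-\rho\eta.$$

Let $\eta$ be the smallest value of $f$ with $P_x(f\le\eta)\ge\gamma$. Then $P_x(f<\eta)\le\gamma$. Some feasible $q$ equals $P_x$ on $\{f<\eta\}$ and vanishes on $\{f>\eta\}$, and this pair gives equality. This proves (3).

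A law lies within TV distance $\rho$ of $P_x$ exactly when it has the form $q+\rho q'$, with $q$ feasible and $q'$ a probability measure. The worst-case expectation of $f$ is therefore $T_xf+\rho\min f$.

The robust Bellman equations (Iyengar, 2005) express each action value as the reward plus the worst-case expectation of the next value. They imply $\min V_h^\star\ge\min V_{h+1}^\star$. Under Assumption 2.1 all these minima vanish, and so do those of $V_h^\pi$, because $0\le V_h^\pi\le V_h^\star$. This gives (4). Finally, (4) bounds every value by $\sum_{i<H}\gamma^i\le L$. ∎

## Appendix B. Proofs for Hardness Results

*Proof of Theorem 3.2.* The state $s_f$ ensures Assumption 2.1.

**Robust value functions.** The value of $s_g$ at step $h$ is $B_h=\sum_{i=0}^{H-h}\gamma^i$, and no state has a larger value. At a decision point $c$ at step $h$, action $a$ has value $(\gamma/2+\beta\mathbf 1\{a=z_c\})B_{h+1}$. In particular, $V^\star$ does not depend on $z$.

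We claim that

$$V_1^\star(s_1)-V_1^\pi(s_1)\ge\beta\sum_{c\in\mathcal C}\omega_c\big(1-\pi(z_c|c)\big),\tag{8}$$

where the weights $\omega_c\ge0$ depend on neither $z$ nor $\pi$. Their sum is at least $1$ in Family I and at least $\gamma L/8$ in Family II.

For Family I, take the weight $B_2\ge1$.

For Family II, let $q_h$ attain the trimmed expectation of $V_{h+1}^\star$ at $(h,s_1)$. Since $s_g$ has the largest value, we may take $q_1=\gamma\kappa_1$. By (5),

$$(V_h^\star-V_h^\pi)(s_1)\ge q_h(V_{h+1}^\star-V_{h+1}^\pi).$$

Each step at $s_1$ retains a fraction $\gamma$ of the mass, and all retained mass reaches $\mathcal C$ within $r$ steps. Unrolling the inequality thus places total mass at least $\gamma^r\ge\gamma(1-\rho(r-1))\ge2\gamma/3$ on $\mathcal C$.

The sum $B_{r+2}$ has $H-r-1\ge H/4$ terms, and its first $\lceil L/4\rceil$ terms are at least $3/4$. Hence $B_{h+1}\ge3L/16$ at every decision point, which proves the claim.

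**Lower bound on the suboptimality.** We use the averaging argument of Auer et al. (2002). Let $\widehat\pi$ be computed from at most $K$ episodes. Fix $c$ and the coordinates of $z$ other than $z_c$. Let $\mathbb P_a$ be the law of the interaction when $z_c=a$, and let $\mathbb P_0$ be its law when no action at $c$ is favored.

Let $N_a$ count the plays of $a$ at $c$, so that $\sum_a\mathbb E_0N_a\le\nu K$. The chain rule and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le8\beta^2\,\mathbb E_0N_a/\gamma.$$

By Pinsker's and Jensen's inequalities,

$$\frac1A\sum_a\mathbb E_a\widehat\pi(a|c)\le\frac1A+2\beta\sqrt{\frac{\nu K}{\gamma A}}\le\frac34.$$

For uniformly random $z$, (8) therefore bounds the expected suboptimality from below by $\frac\beta4\sum_c\omega_c$. Since $r(S-3)\ge LS/12$, this is at least

$$2^{-5}\min\{\gamma,\sqrt{\gamma A/K}\}\ \text{ in Family I},\qquad 2^{-10}\min\{\gamma^2L,\gamma\sqrt{L^3SA/K}\}\ \text{ in Family II}.$$

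The larger of the two is at least $2^{-11}\mathfrak R(K)/K$. Apply the bound for that family to the output policy, or to each $\pi^k$ and sum over $k$. ∎

## Appendix C. Proofs for Theoretical Analysis of TRIM-TV

We first fix notation and define a typical event. Appendix C.1 proves the theorem from the key lemmas in Appendix C.2. The remaining subsections prove the lemmas.

**Parameters.** We have

$$\gamma/2\le\sigma\le2\gamma,\qquad \gamma^j\le\Big(\frac{2\gamma}{1+\gamma}\Big)^j\le2\sigma^j\quad(0\le j\le H).\tag{9}$$

For the last inequality, if $L=1/\rho$ then $2\gamma/(1+\gamma)\le1-\rho/2\le e^{-1/(2L)}$, so $\sigma=2\gamma/(1+\gamma)$. If $L=H$, then $e^{-j/(2L)}\ge1/2$.

We also have $\iota\le2^I\le2\iota$ and $\theta L\le1/720$. Since $\lambda_h\ge e^{h/(4L)}/\sqrt{LK}$, the definition of $m$ gives $m\le2L\iota$. Hence

$$d:=|\mathcal X|\le2LSA\iota\le e^\iota.$$

**Truncation.** In the rest of this appendix, $V^\pi$ and $V^\star$ denote the solutions of (4) with horizon $m+1$. Let $\pi^\star$ be a deterministic greedy policy for $V^\star$, and let $\mathrm{Reg}$ be the regret measured with these values. By (5), truncation lowers each initial value by an amount in $[0,\gamma^{m+1}L]$. Therefore

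$$\mathrm{Regret}(K)\le\mathrm{Reg}+\tau,\qquad \tau:=\gamma^{m+1}LK\,\mathbf 1\{m<H-1\}.\tag{10}$$

Note that $\overline V_{m+1}^k=V_{m+1}^\star=V_{m+1}^{\pi^k}$. In particular, $\mathrm{Reg}=0$ if $m=0$. The following definitions and lemmas concern $m\ge1$.

For $h\le m$ let $\Lambda_h=\lambda_h$, except that $\Lambda_1=\max\{\lambda_1,\sigma e^{1/(4L)}\lambda_2\}$ when $m\ge2$. Since $\sigma e^{1/(4L)}\le\sqrt\sigma$, the sequence $\Lambda_h$ is nondecreasing and

$$\sigma^{h-t}\Lambda_h\le e^{-(h-t)/(4L)}\Lambda_t\qquad(t\le h\le m).\tag{11}$$

Put $\epsilon_h=400\iota^2\gamma L^2\Lambda_h$ and $\epsilon_{m+1}=\epsilon_m$. Because $\iota^2\Lambda_m\le\theta$, we have $\epsilon_h\le\gamma L$.

**Sample lists.** Give each $x$ an independent list of i.i.d. draws from $P_x$, whose $j$th entry is revealed at the $j$th visit. This does not change the law of the interaction, and it defines $\widehat P_{x,n}$ for all $n$. Let $\mathcal F_{>h}$ be generated by the lists at steps greater than $h$.

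**Flows.** A *flow* from $(t,s)$ along a deterministic policy $\pi$ is a sequence of measures

$$w_t=\delta_s,\qquad w_{h+1}=\sum_{s'}w_h(s')q_{h,s'},\qquad 0\le q_{h,s'}\le P_{(h,s',\pi_h(s'))}.$$

It is *short* if $|w_h|\le2\sigma^{h-t}$ for $t\le h\le m+1$.

Let $q_x^k$ attain $T_xV_{h+1}^{\pi^k}$. Let $w^k$ be the flow from $(1,s_1)$ along $\pi^k$ with kernels

$$\widetilde q_x^{\,k}=\frac{q_x^k+\gamma P_x}{1+\gamma}.$$

These kernels lie between $q_x^k$ and $P_x$, and $w^k$ is short by (9). They restore part of the mass that the adversary discards, which will pay for the variance of the discarded states.

Write $w^k(x)=w_h^k(s)\mathbf 1\{a=\pi_h^k(s)\}$. This is at most $\mu^k(x)$, the nominal probability that $\pi^k$ visits $x$. Define

$$\Delta_h^k=\overline V_h^k-V_h^\star,\qquad e^k(x)=\big(\overline Q^k(x)-R_x-T_x\overline V_{h+1}^k\big)_+\le L,\qquad W^k=\sum_xw^k(x)e^k(x).$$

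**A lower envelope.** Set $U_{m+1}=V_{m+1}^\star$. For $x=(h,s,\pi_h^\star(s))\in\mathcal X$, define

$$D_h(s)=\max_{n\in\mathcal D}\big(T_xU_{h+1}-\overline T_{x,n}U_{h+1}\big)_+,\qquad U_h(s)=R_x+T_xU_{h+1}-D_h(s).$$

Both operators are nonnegative and monotone, and $T_xU_{h+1}\le\gamma L$. Backward induction gives

$$0\le U_h\le V_h^\star,\qquad U_h\le\overline V_h^k\quad\text{for every }k.\tag{12}$$

The function $U_{h+1}$ is $\mathcal F_{>h}$-measurable.

Take the maximizer for $T_xU_{h+1}$ given by Proposition 2.2, round it down to $\eta\in\mathcal N$, and put $f=U_{h+1}\wedge\eta$. Rounding lowers the objective in (3) by at most $L/K$ and preserves $P_x(U_{h+1}<\eta)\le\gamma$. Hence

$$D_h(s)\le\max_{n\in\mathcal D}\big((P_x-\widehat P_{x,n})f-b_{x,n}(f)\big)_+,\qquad u_h(s):=\mathbb V_xf\le\min\{\mathbb V_xU_{h+1},\gamma L^2\}.\tag{13}$$

Here and below we use that truncation does not increase variance.

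**Reference functions.** Let $v_x=\min\{\mathbb V_xV_{h+1}^\star,4\gamma L^2\}$. If $\mathbb V_xV_{h+1}^\star\le4\gamma L^2$, put $\eta_x=\infty$. Otherwise, use continuity to choose $\eta_x\in[0,L]$ with $\mathbb V_x(V_{h+1}^\star\wedge\eta_x)=v_x$. Define

$$f_x=V_{h+1}^\star\wedge\eta_x,\qquad g_{x,\eta}^k=\overline V_{h+1}^k\wedge\eta-f_x\wedge(\eta-P_x\Delta_{h+1}^k).$$

Thus $f_x$ is deterministic and $\mathbb V_xf_x=v_x$.

**The typical event.** Let $\mathcal E$ be the event that the following three statements hold.

- **(E1)** $D_h(s)\le\iota^2\lambda_hu_h(s)$ for all $(h,s)$.
- **(E2)** $\sum_{j<k}\mu^j(x)\le2N_x^k+4p\iota$ for all $x$ and $k$.
- **(E3)** There are numbers $\Xi_{x,n}\ge0$ with $\sum_{x\in\mathcal X,n\in\mathcal D}\Xi_{x,n}\le4pd\iota^3$ such that, for all $k$, $x$, $n\in\mathcal D$ and $\eta\in\mathcal N$,

$$(\widehat P_{x,n}-P_x)g_{x,\eta}^k\le\theta\,\mathbb V_xg_{x,\eta}^k+\frac{\Xi_{x,n}}{\theta n},$$

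$$\widehat{\mathbb V}_{x,n}(\overline V_{h+1}^k\wedge\eta)\le2\mathbb V_x(\overline V_{h+1}^k\wedge\eta)+\frac{L^2\Xi_{x,n}}n.$$

**Lemma C.1 (Typical event).** $\mathbb P(\mathcal E)\ge1-3e^{-p\iota}$.

*Proof.* See Appendix C.3. ∎

### C.1 Proof of Theorem 4.1

Steps 1–3 assume $m\ge1$.

**Step 1: regret decomposition.** For $x=(h,s,\pi_h^k(s))$, inequality (5) gives

$$(\overline V_h^k-V_h^{\pi^k})(s)\le e^k(x)+q_x^k(\overline V_{h+1}^k-V_{h+1}^{\pi^k}).$$

Unrolling, and using $e^k\ge0$ and $q_x^k\le\widetilde q_x^{\,k}$, yields $(\overline V_1^k-V_1^{\pi^k})(s_1)\le W^k$. By (12),

$$\mathrm{Reg}\le K(V_1^\star-U_1)(s_1)+\sum_kW^k.\tag{14}$$

**Step 2: summing the Bellman errors.** Work on $\mathcal E$. If $k$ is the last episode with $n_x^k=n$, then $N_x^k\le2n$, so (E2) gives

$$\sum_{j\le k}w^j(x)\le4n+4p\iota+1.$$

The episodes with $n_x^k<p\iota$ therefore have total weight at most $9p\iota$ at $x$. For each $n\ge p\iota$, those with $n_x^k=n$ have total weight at most $9n$.

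Use $e^k\le L$ for the former episodes and Lemma C.4 for the latter:

$$\sum_kW^k\le9\sum_{k,x}w^k(x)\lambda_hv_x+60\theta\sum_{k,x}w^k(x)\mathbb V_x\Delta_{h+1}^k+9\sum_{x,n}Y_{x,n}+CpdL\iota^5.$$

The last term collects $9p\iota dL$, $mL$ and $72pd\iota^3/\theta$.

For every action, $V_h^\star(s)\ge T_xV_{h+1}^\star\ge P_xV_{h+1}^\star-\rho L$, and $\rho L\le1$. So Lemma C.2 applies to $F=L-V^\star$ along any policy. It bounds the first term by $C\gamma L^2\Lambda_1K$.

By Lemma C.5 and $\theta L\le1/720$, the second term is at most $\frac12\sum_kW^k+C\theta L\epsilon_1K$. Since $\theta L\epsilon_1=5\gamma L^2\Lambda_1$, rearranging gives

$$\sum_kW^k\le C\Big(\gamma L^2\Lambda_1K+\sum_{x,n}Y_{x,n}+pdL\iota^5\Big)\quad\text{on }\mathcal E.$$

**Step 3: taking norms.** Outside $\mathcal E$ we use $\mathrm{Reg}\le LK$, which contributes at most $3LKe^{-\iota}\le L$ to the norm. By (14) and Lemmas C.3 and C.4,

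$$\|\mathrm{Reg}\|_p\le C\Big(\gamma L^2\Lambda_1K+\sum_{x\in\mathcal X}\frac{\ell_h}{\lambda_h}+pdL\iota^5\Big).$$

Put $t=\log(1/\sigma)$, which lies in $[1/(2L),\log(2/\gamma)]$. Then

$$\sum_{h\ge2}\ell_h\sigma^{h/2}=4\sigma\sum_{j\ge0}(p+t+jt)e^{-jt/2}\le C\sigma(p+t)\sum_{j\ge0}e^{-jt/4}\le C\gamma p_\gamma L.$$

Substituting the definitions of $\lambda_h$ and $\Lambda_1$, and using (9), we obtain

$$\|\mathrm{Reg}\|_p\le C\Big(\sqrt{p\gamma L^3AK}+\mathbf 1\{m\ge2\}\,\gamma\sqrt{p_\gamma L^3SAK}+pdL\iota^5\Big).\tag{15}$$

**Step 4: finishing the proof.** If $m<H-1$, then $\lambda_{m+1}>\theta/4^I$, so $\lambda_{m+1}^{-2}\le CL^2\iota^8$. Together with (9), this gives

$$\tau\le CpL^2A\iota^8\quad(m=0),\qquad \tau\le Cp_\gamma L^2SA\iota^8\quad(m\ge1).\tag{16}$$

Either $\gamma\ge1/2$ or $L<2$. In both cases,

$$\sqrt{\gamma L^3AK}\le C\big(\sqrt{\gamma AK}+\gamma\sqrt{L^3SAK}\big),\qquad \min\{\gamma LK,\sqrt{\gamma L^3AK}\}\le C\mathfrak R(K).\tag{17}$$

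Part (a) follows from (10), (15), (16), (17) and $d\le2LSA\iota$.

For part (b), bound $\tau$ both by $\gamma^{m+1}LK$ and by the geometric mean of this quantity and (16). There are three cases.

- If $m=0$, the regret is at most $\tau\le C\sqrt p\,\iota^4\min\{\gamma LK,\sqrt{\gamma L^3AK}\}$.
- If $m=1$, then $\tau\le C\sqrt{p_\gamma}\,\iota^4\min\{\gamma^2LK,\gamma\sqrt{L^3SAK}\}$. Also $d=A$, and $4^I\lambda_1\le\theta$ implies $pLA\iota^8\le\gamma K$. Hence (15) is at most $C\sqrt p\,\iota\min\{\gamma LK,\sqrt{\gamma L^3AK}\}$.
- If $m\ge2$, then $4^I\lambda_2\le\theta$ implies $p_\gamma LSA\iota^8\le\gamma^2K$. Both minima in (2) equal their second arguments, and the third term of (a) is at most $\iota^4$ times the second.

With (17), each case gives (b). The high-probability statement follows from Markov's inequality in the form $\mathbb P(X>e\|X\|_p)\le e^{-p}$. ∎

### C.2 Key Lemmas

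**Lemma C.2 (Total variance along short flows).** Let $w$ be a short flow along $\pi$ starting at step $t$. Suppose that $F_h:\mathcal S\to[0,L]$ and $\mathsf v_h\ge0$ satisfy, for $x=(h,s,\pi_h(s))\in\mathcal X$,

$$F_h(s)\le1+P_xF_{h+1},\qquad \mathsf v_h(s)\le\min\{\mathbb V_xF_{h+1},4\gamma L^2\}.$$

Then $\sum_{h=t}^m\lambda_h\,w_h\mathsf v_h\le400\gamma L^2\Lambda_t$.

**Lemma C.3 (Failure of optimism).** We have $\|(V_1^\star-U_1)(s_1)\|_p\le C\gamma L^2\Lambda_1$. On $\mathcal E$, we also have $\Delta_h^k\ge-\epsilon_h$ for all $h$ and $k$.

**Lemma C.4 (Bellman error).** There are random variables $Y_{x,n}\ge0$ with $\|\sum_{n\in\mathcal D}Y_{x,n}\|_p\le C\ell_h/\lambda_h$ such that, on $\mathcal E$, whenever $n=n_x^k\ge1$,

$$e^k(x)\le9\lambda_hv_x+60\theta\,\mathbb V_x\Delta_{h+1}^k+\frac{Y_{x,n}+2\Xi_{x,n}/\theta}n+\frac LK.$$

**Lemma C.5 (Variance of the estimation error).** On $\mathcal E$, for every $k$,

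$$\sum_xw^k(x)\,\mathbb V_x\Delta_{h+1}^k\le6LW^k+CL\epsilon_1.$$

These lemmas are proved in Appendices C.4–C.7.

### C.3 Proof of Lemma C.1

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $e^z$ with probability at most $e^{-z}$. We also use the elementary bounds

$$\mathbb Ee^{\alpha X}\le e^{\alpha^2\mathbb EX^2}\quad\text{if }\mathbb EX=0,\ |\alpha X|\le1,\tag{18}$$

$$\mathbb Ee^X\le e^{2\mathbb EX}\quad\text{and}\quad\mathbb Ee^{-X}\le e^{-\mathbb EX/2}\quad\text{if }X\in[0,1].\tag{19}$$

**Event (E1).** Condition on $\mathcal F_{>h}$, which fixes the function $f$ in (13). Take $\alpha=\iota^2\lambda_h\le1/L$. By (18) and Ville's inequality, with probability at least $1-e^{-2p\iota}$,

$$(P_x-\widehat P_{x,n})f\le\alpha u_h(s)+\frac{2p\iota}{\alpha n}\quad\text{for all }n.$$

The last term is at most $\ell_h/(2^I\lambda_hn)\le b_{x,n}(f)$. A union bound over at most $d\le e^\iota$ pairs gives failure probability at most $e^{-p\iota}$.

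**Event (E2).** By (19), the process $\exp(\frac12\sum_{j<k}\mu^j(x)-N_x^k)$ is a supermartingale for the filtration of observed episodes. Ville's inequality at level $e^{2p\iota}$ and a union bound give failure probability at most $e^{-p\iota}$.

**Event (E3).** We use the profile method of Zhang et al. (2024). A *schedule* is a word over $\mathcal X$ in which each letter appears at most $|\mathcal D|$ times. Each occurrence of $x$ advances $n_x$ to the next value in $0,1,2,4,\dots$, so every prefix determines a count vector. There are at most $(d+1)^{d\iota}\le e^{2d\iota^2}$ schedules. The count vectors of any run all occur among the prefixes of a single schedule.

Fix a schedule. For each prefix, run the planning step with that prefix's deterministic counts. The resulting functions $\overline V_{h+1}$ and $g=g_{x,\eta}$ are $\mathcal F_{>h}$-measurable, and $|g-P_xg|\le2L$.

Write $\phi=\overline V_{h+1}\wedge\eta$. Let $\Xi_{x,n}$ be the maximum of zero and the quantities

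$$\theta n(\widehat P_{x,n}-P_x)g-\theta^2n\mathbb V_xg,\qquad \frac n{L^2}\Big(\widehat P_{x,n}(\phi-P_x\phi)^2-2\mathbb V_x\phi\Big),$$

over all prefixes and all $\eta\in\mathcal N$. By (18) and (19),

$$\mathbb E[e^{\Xi_{x,n}}\mid\mathcal F_{>h}]\le1+2(d\iota+1)(K+1)\le e^{3\iota}.$$

Fix $n$. Given $\mathcal F_{>h}$, the variables $\Xi_{x,n}$ at step $h$ are independent, and those at later steps are fixed. Integrating out steps $1,2,\dots,m$ in turn gives $\mathbb E\exp(\sum_x\Xi_{x,n})\le e^{3d\iota}$.

By Markov's inequality and a union bound, with probability at least $1-e^{-p\iota}$, every schedule and every $n\in\mathcal D$ satisfy

$$\sum_x\Xi_{x,n}\le3d\iota+2d\iota^2+\log\iota+p\iota\le4pd\iota^2.$$

Apply this to a schedule of the realized run and sum over $n$. Since $\widehat{\mathbb V}_{x,n}\phi\le\widehat P_{x,n}(\phi-P_x\phi)^2$, we obtain (E3). ∎

### C.4 Proof of Lemma C.2

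If $\gamma<1/2$, then $L<2$. By (11), the sum is at most $8\gamma L^2\Lambda_t\sum_{j\ge0}e^{-j/8}$, which suffices.

Now suppose $\gamma\ge1/2$. Then $\gamma^L\ge1/4$, and hence $\sigma^L\ge1/4$. The hypothesis on $F$ gives

$$\mathbb V_xF_{h+1}\le P_xF_{h+1}^2-F_h(s)^2+2L.$$

By telescoping, the nominal expected sum of these variances over at most $\lceil L\rceil$ consecutive steps is at most $L^2+2L\lceil L\rceil\le5L^2$, from any starting state.

Split the steps into blocks beginning at $t_j=t+j\lceil L\rceil$. The kernels of $w$ are dominated by the nominal ones, so within block $j$,

$$\sum_hw_h\mathsf v_h\le5L^2|w_{t_j}|\le10L^2\sigma^{t_j-t}.$$

In the same block, (11) gives $\lambda_h\le4\Lambda_t\sigma^{-(t_j-t)}e^{-j/4}$. The total is therefore at most

$$40L^2\Lambda_t\sum_{j\ge0}e^{-j/4}\le400\gamma L^2\Lambda_t.\qquad∎$$

### C.5 Proof of Lemma C.3

Let $w$ be the flow from $(t,s)$ along $\pi^\star$ whose kernels attain $T_xU_{h+1}$. It is short by (9), and (5) gives

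$$(V_t^\star-U_t)(s)\le\sum_{h=t}^mw_hD_h.\tag{20}$$

By the definition of $U$ and (13), Lemma C.2 applies with $F=U$ and $\mathsf v=u$. On (E1), it bounds (20) by $\epsilon_t$. Together with (12), this proves the second claim.

For the first claim, write $D_h=\lambda_hu_hZ_h$. Where $u_h=0$ we have $D_h=0$, and we set $Z_h=0$. Apply Lemma C.6 to each index $i$ in (6), with $\alpha=4^i\lambda_h$ and $\ell=2^i\ell_h$. By (13),

$$\mathbb E[Z_h(s)^p\mid\mathcal F_{>h}]\le2\sum_{i\ge0}4^{ip}e^{-2^i\ell_h/4}\le2\sigma^{h-1}\sum_{i\ge0}\big(4^ie^{-2^i}\big)^p\le3\sigma^{h-1}.$$

Take $(t,s)=(1,s_1)$ and put $M=400\gamma L^2\Lambda_1$, so that $\sum_h\lambda_hw_hu_h\le M$. The flow $w$ depends on the variables $Z_h$, but it is dominated by the deterministic nominal state law $\mu_h^\star$ of $\pi^\star$. By (20) and Jensen's inequality,

$$\big((V_1^\star-U_1)(s_1)\big)^p\le M^{p-1}\sum_h\lambda_h\,w_h(u_hZ_h^p)\le M^{p-1}\sum_h\lambda_h\,\mu_h^\star(u_hZ_h^p).$$

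Since $u_h$ is $\mathcal F_{>h}$-measurable, the expectation of the right side is at most

$$3M^{p-1}\,\mathbb E\sum_h\lambda_h\sigma^{h-1}\mu_h^\star u_h\le3M^p.$$

The last step applies Lemma C.2 to the short flow $(\sigma^{h-1}\mu_h^\star)_h$. ∎

### C.6 Proof of Lemma C.4

Fix $k$ and $x$, and let $\eta$ attain the maximum in $\overline T_{x,n}\overline V_{h+1}^k$. Dropping indices, put

$$\phi=\overline V\wedge\eta,\qquad \eta'=\eta-P\Delta,\qquad g=\phi-f_x\wedge\eta',\qquad \zeta=T\overline V-(P\phi-\rho\eta).$$

By (3), the dual gap $\zeta$ is nonnegative. By (7),

$$e^k(x)\le\big((\widehat P-P)\phi+b(\phi)-\zeta+L/K\big)_+.\tag{21}$$

**Step 1: variance of the remainder.** We claim that

$$\mathbb Vg\le12(\mathbb V\Delta+L\zeta).\tag{22}$$

We have $P(\eta-\phi)=\zeta-T\overline V+\gamma\eta\le\zeta+\gamma L$ and $0\le\eta-\phi\le L$. Hence $\mathbb V\phi\le\gamma L^2+L\zeta$.

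Let $g_0=\phi-V^\star\wedge\eta'$. Then

$$|g_0-P\Delta|=|\overline V\wedge\eta-(V^\star+P\Delta)\wedge\eta|\le|\Delta-P\Delta|,$$

so $\mathbb Vg_0\le\mathbb V\Delta$. If $\eta'\le\eta_x$, then $g=g_0$ and (22) holds.

Otherwise $\eta_x$ is finite, and $f_x\wedge\eta'=f_x$ is a truncation of $V^\star\wedge\eta'=\phi-g_0$. Therefore

$$4\gamma L^2=\mathbb Vf_x\le2(\gamma L^2+L\zeta)+2\mathbb V\Delta,$$

which gives $\gamma L^2\le\mathbb V\Delta+L\zeta$. It follows that $\mathbb Vg\le2\mathbb V\phi+2\mathbb Vf_x\le10\gamma L^2+2L\zeta$, and this implies (22).

**Step 2: estimation error.** Define

$$y_{x,n}=\Big(\sup_{t\in\mathbb R}n(\widehat P_{x,n}-P_x)(f_x\wedge t)-\lambda_hnv_x\Big)_+.$$

Since $\lambda_hL\iota\le1$, Lemma C.7 gives $\|\sum_ny_{x,n}\|_p\le Cp/\lambda_h$. By (E3),

$$(\widehat P-P)\phi\le\lambda_hv_x+\theta\mathbb Vg+\frac{y_{x,n}+\Xi_{x,n}/\theta}n.\tag{23}$$

**Step 3: the bonus.** By (E3), $\widehat{\mathbb V}\phi\le4v_x+4\mathbb Vg+L^2\Xi_{x,n}/n$. Put $c=\ell_h/\lambda_h$ and $a_n=4\lambda_hnv_x/c$. Using $4^i\lambda_h\le\theta$ and $\theta L^2\le1/\theta$, we get

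$$b(\phi)\le\frac cn\min_{0\le i\le I}\{4^ia_n+2^{-i}\}+4\theta\mathbb Vg+\frac{\Xi_{x,n}}{\theta n}.$$

If $a_n\ge1$, the choice $i=0$ bounds the minimum by $2a_n$. If $a_n<1$, the largest $i\le I$ with $8^ia_n\le1$ bounds it by $2^{1-i}\le4a_n^{1/3}+2^{1-I}$. Thus

$$b(\phi)\le8\lambda_hv_x+4\theta\mathbb Vg+\frac{z_{x,n}+\Xi_{x,n}/\theta}n,\qquad z_{x,n}:=c\big(4a_n^{1/3}+2^{1-I}\big)\mathbf 1\{a_n<1\}.\tag{24}$$

The numbers $a_n$ double along $\mathcal D$, and $|\mathcal D|\le2^I$. Hence $\sum_nz_{x,n}\le22c$.

Set $Y_{x,n}=y_{x,n}+z_{x,n}$ and insert (22)–(24) into (21). The coefficient of $\zeta$ is $60\theta L-1\le0$, so the lemma follows. ∎

### C.7 Proof of Lemma C.5

Drop the index $k$ and define

$$J_h=\overline V_h-V_h^\star+\epsilon_h,\qquad G_h=\overline V_h-V_h^\pi+\epsilon_h,\qquad \Gamma_h=J_h^2+2LG_h.$$

Lemma C.3 gives $0\le J_h\le G_h$. Clipping at $R_x+\gamma L$, together with $\epsilon_h\le\gamma L$, gives $G_h\le2\gamma L$. Therefore

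$$0\le\Gamma_h\le2L(1+\gamma)G_h.\tag{25}$$

Let $x=(h,s,\pi_h(s))$ and $e'=e(x)+\rho\epsilon_h$. Apply (5) once with a minimizer for $V_{h+1}^\star$ and once with $q_x$. Both have mass $\gamma$, and $\epsilon_h-\gamma\epsilon_{h+1}\le\rho\epsilon_h$. Since $J_{h+1}\ge0$, we obtain

$$J_h(s)\le e'+P_xJ_{h+1},\qquad G_h(s)\le e'+q_xG_{h+1}.$$

The first inequality implies $J_h(s)^2-(P_xJ_{h+1})^2\le4Le'$. As $\mathbb V_x\Delta_{h+1}=\mathbb V_xJ_{h+1}$, it follows that

$$\begin{aligned}
\mathbb V_x\Delta_{h+1}+\Gamma_h(s)&\le6Le'+P_x\Gamma_{h+1}-2L(P_x-q_x)G_{h+1}\\
&\le6Le'+P_x\Gamma_{h+1}-\frac{(P_x-q_x)\Gamma_{h+1}}{1+\gamma}\\
&=6Le'+\widetilde q_x\Gamma_{h+1}.
\end{aligned}$$

The second line uses (25) and $q_x\le P_x$. Multiply by $w_h(s)$ and sum over $h$ and $s$. The potentials telescope, leaving

$$\sum_xw(x)\mathbb V_x\Delta_{h+1}\le6LW+6L\rho\sum_{h=1}^m|w_h|\epsilon_h+w_{m+1}\Gamma_{m+1}.$$

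By (11), $|w_h|\epsilon_h\le2e^{-(h-1)/(4L)}\epsilon_1$. Moreover $\rho L\le1$, $|w_{m+1}|\le|w_m|$, and $\Gamma_{m+1}\le3L\epsilon_m$. The last two terms are therefore at most $CL\epsilon_1$. ∎

### C.8 Other Technical Lemmas

In this subsection, $f$ takes values in $[0,L]$ and has variance $v$ under a law $P$. We write $\widehat P_n$ and $\widehat{\mathbb V}_n$ for the empirical law and variance of the first $n$ terms of an i.i.d. sequence $s_1',s_2',\dots$ drawn from $P$.

**Lemma C.6 (Underestimation).** Let $v>0$, $0<\alpha\le1/(2L)$ and $\ell\ge2p$. Define

$$D=\sup_{n\ge1}\Big((P-\widehat P_n)f-\alpha\widehat{\mathbb V}_nf-\frac\ell{\alpha n}\Big)_+.$$

Then $\mathbb E\big(D/(\alpha v)\big)^p\le2e^{-\ell/4}$.

*Proof.* Put $X_i=Pf-f(s_i')$, and let $\overline X$ be the mean of the first $n$ terms. Suppose that the $n$th expression in the supremum is positive. Then $0<\overline X\le L$, so $\alpha\overline X^2\le\overline X$. Consequently

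$$2\sum_{i\le n}X_i>\alpha\sum_{i\le n}X_i^2+\frac\ell\alpha,\qquad\text{that is,}\qquad\sum_{i\le n}\Big(\frac{\alpha X_i}2-\frac{\alpha^2X_i^2}4\Big)>\frac\ell4.$$

Because $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the exponential of the last sum is a supermartingale. Ville's inequality gives $\mathbb P(D>0)\le e^{-\ell/4}$.

For $t>0$, choose $\xi$ with $e^{\xi L}=1+2t\alpha L$. Bennett's moment bound and the inequality $e^y-1-y\le y(e^y-1)/2$ for $y\ge0$ give

$$\log\mathbb Ee^{\xi X_i}\le\frac v{L^2}\big(e^{\xi L}-1-\xi L\big)\le\xi t\alpha v.$$

If $D>t\alpha v$, then $\sum_{i\le n}X_i>nt\alpha v+\ell/\alpha$ for some $n$. By Ville's and Bernoulli's inequalities,

$$\mathbb P(D>t\alpha v)\le(1+2t\alpha L)^{-\ell/(\alpha L)}\le(1+2t)^{-\ell}.$$

Integrating the two tail bounds yields

$$\mathbb E\Big(\frac D{\alpha v}\Big)^p\le e^{-\ell/4}+\int_1^\infty pt^{p-1}(2t)^{-\ell}\,dt\le e^{-\ell/4}+2^{-\ell}\le2e^{-\ell/4}.\qquad∎$$

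**Lemma C.7 (Uniformity over the dual variable).** Let $\Psi_n=\sup_{t\in\mathbb R}n(\widehat P_n-P)(f\wedge t)$. If $0<\lambda L\iota\le1$, then

$$\Big\|\sum_{n\in\mathcal D}(\Psi_n-\lambda nv)_+\Big\|_p\le\frac{Cp}\lambda.$$

*Proof.* We first show that

$$\|\Psi_n\|_r\le C(\sqrt{rnv}+rL)\qquad(r\ge1).\tag{26}$$

It suffices to treat $r\ge2$. Let $X_i=f(s_i')-Pf$ and $\varphi_t(y)=y\wedge t-0\wedge t$. Then $\Psi_n=\sup_t\sum_{i\le n}(\varphi_t(X_i)-\mathbb E\varphi_t(X_i))$. Symmetrization with independent random signs $\xi_i$ gives

$$\|\Psi_n\|_r\le2\Big\|\sup_t\Big|\sum_{i\le n}\xi_i\varphi_t(X_i)\Big|\Big\|_r.$$

Each $\varphi_t$ is concave, nondecreasing and 1-Lipschitz, and it vanishes at zero. Hence $\varphi_t(y)/y$ lies in $[0,1]$ and is nonincreasing in $y\ne0$.

Condition on the $X_i$, discard those equal to zero, and sort the rest increasingly. Summation by parts bounds the supremum by $\max_j|\sum_{i\le j}\xi_{(i)}X_{(i)}|$. By Doob's and Khintchine's inequalities, this maximum has conditional $r$-norm at most $2\sqrt{r\sum_iX_i^2}$.

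By (19), $\mathbb E\exp\big((\sum_iX_i^2-2nv)/L^2\big)\le1$. Hence $\|\sum_iX_i^2\|_{r/2}\le2nv+CrL^2$, which proves (26).

Now split $\mathcal D$ into two parts. For the $n$ with $\lambda^2nv\le p$, the bounds (26) at $r=p$ sum to at most $Cp/\lambda+CpL\iota\le Cp/\lambda$.

For the remaining $n$, we have $pL\le\sqrt{pnv}$. Using $(y-a)_+\le y^4/a^3$ and (26) at $r=4p$,

$$\|(\Psi_n-\lambda nv)_+\|_p\le\frac{\|\Psi_n\|_{4p}^4}{(\lambda nv)^3}\le\frac{Cp^2}{\lambda^3nv}.$$

These terms form a geometric series whose sum is at most $Cp/\lambda$. ∎
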